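# A short proof of the breakdown values of nonparametric partial frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-$m$ and order-$\alpha$ frontier estimators are computed from the $N_x\ge1$ units, among $n$, whose inputs do not exceed a given level $x$. Daouia and Gijbels (2011) showed that their replacement breakdown values are $1/n$ and $(\lfloor(1-\alpha)N_x\rfloor+1)/n$, respectively, when both the inputs and the nonnegative outputs may be corrupted. We prove the two formulas together, in full generality, from one count made at the largest of the $N_x$ outputs. The proof uses no order statistics and does not track the size of the contaminated subsample. The same count gives the exact range of the order-$\alpha$ estimator before it breaks down. We also give an elementary proof of their theorem on confidence intervals for the order-$\alpha$ frontier, for independent and identically distributed data. It requires only that the conditional distribution function have a positive derivative at the quantile being estimated.

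*JEL classification:* C13; C14; D20

*Key words:* breakdown values, confidence intervals, maximal bias, partial frontiers.

## 1 Introduction

Consider $n$ production units $(X_i,Y_i)$, each turning a vector of inputs $X_i\in\mathbb R_+^p$ into an output $Y_i\in\mathbb R_+$. To benchmark an input level $x$, one looks at the units with $X_i\le x$, the inequality being componentwise. Let $N_x\geq 1$ be their number and let

$$\hat F_n(y|x)=\frac1{N_x}\sum_{i=1}^n \mathbb 1(X_i\le x,\ Y_i\le y)$$

be the distribution function of their outputs. The largest of these outputs, $\hat\varphi_n(x)$, is the Free Disposal Hull estimator of Deprins et al (1984). Since one unit determines it, two less extreme benchmarks are in common use. These are the order-$m$ frontier of Cazals et al (2002) and the order-$\alpha$ frontier of Aragon et al (2005), estimated by

$$\hat\xi_{m,n}(x)=\int_0^\infty\big(1-[\hat F_n(y|x)]^m\big)\,dy,\qquad \hat q_{\alpha,n}(x)=\inf\{y\ge0 \mid \hat F_n(y|x)\ge\alpha\},$$

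for $m\ge1$ and $\alpha\in\,]0,1]$. Their influence functions were studied by Daouia and Ruiz-Gazen (2006). See Daouia and Laurent (2026) for a recent survey.

The central robustness result of Daouia and Gijbels (2011, Theorems 2.1 and 2.2) is the exact finite sample breakdown value of each estimator. For an ordinary sample quantile this calculation is classical. The additional difficulty here is that a corrupted input can move a unit into or out of the set $\{X\le x\}$, which changes both the size of the subsample and the rank of its $\alpha$th quantile. The original proof follows these changes. It counts the replaced units that belonged to the subsample, bounds the new subsample size, and locates the new rank among the reordered outputs, with separate cases for integer and non-integer values. The order-$m$ estimator receives its own proof, based on a lemma for $\hat\varphi_n(x)$ and an expansion in spacings, in three cases. We know of no other proof for these conditional estimators.

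None of this bookkeeping is needed. After $k<N_x$ replacements, the subsample has at least $N_x-k$ outputs not exceeding the original maximum $\hat\varphi_n(x)$, and at most $k$ outputs above it. Whatever its new size, the proportion of outputs of the first kind is therefore at least

$$\frac{N_x-k}{(N_x-k)+k}=1-\frac{k}{N_x}.$$

Sending $k$ outputs of the subsample to infinity attains this bound, and both breakdown values follow at once.

Counting the observations on each side of a threshold is a standard device, going back at least to the treatment of the median in Donoho and Huber (1983). For a univariate sample of fixed size, it gives the sensitivity of the median to $k$ replacements (Nissim et al 2007; Iverson et al 2026, Appendix B). Ke and Avella Medina (2026) obtain the corresponding formulas for monotone M-estimators of location. Related counts, with points added or removed, appear in Gillenwater et al (2021). Our contribution is to apply the count to the ratio $\hat F_n(\cdot|x)$, so that the changing denominator needs no separate treatment.

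Section 2 states the breakdown theorem and two refinements. Section 3 revisits the confidence interval theorem of Daouia and Gijbels (2011, Theorem 4.2), which has the longest proof in that paper. Section 4 gives a small example and Section 5 concludes. The proofs are in the Appendix and use no result of Daouia and Gijbels (2011).

## 2 Robustness

In this section the sample $(X,Y)^n=\{(X_i,Y_i),\ i=1,\dots,n\}$ is arbitrary and fixed, and ties are allowed. A *$k$-contaminated sample* is obtained by replacing $k$ of its points with arbitrary points of $\mathbb R_+^p\times\mathbb R_+$. A star marks a quantity computed from such a sample. Following Donoho and Huber (1983), the replacement breakdown value of an estimator $T$ is

$$RB(T,(X,Y)^n)=\frac1n\min\big\{k\ge1 : \sup|T^*-T|=\infty\big\},$$

where the supremum runs over the $k$-contaminated samples on which $T$ is defined. Our estimators are undefined only when no input is at most $x$, which requires $k\ge N_x$. The proof shows that the treatment of such samples does not affect the result.

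**Theorem 2.1** (Daouia and Gijbels 2011). *Let $x\in\mathbb R^p_+$ be such that $N_x\ge1$. For every $m\ge1$ and every $\alpha\in\,]0,1]$,*

$$RB(\hat\xi_{m,n}(x),(X,Y)^n)=\frac1n,\qquad RB(\hat q_{\alpha,n}(x),(X,Y)^n)=\frac{\lfloor(1-\alpha)N_x\rfloor+1}{n}.$$

**Remark 2.1.** The last numerator equals $(1-\alpha)N_x+1$ when $\alpha N_x$ is an integer, and $N_x-\lfloor\alpha N_x\rfloor$ otherwise. These are the two cases in the original statement. The choice $\alpha=1$ gives the value $1/n$ for $\hat\varphi_n(x)$.

We next determine how far $\hat q_{\alpha,n}(x)$ can move before it breaks down. Let $Y^x_{(1)}\le\dots\le Y^x_{(N_x)}$ be the ordered outputs of the units with $X_i\le x$, and put $Y^x_{(i)}=0$ for $i\le0$. With $j=\lceil\alpha N_x\rceil$, we have $\hat q_{\alpha,n}(x)=Y^x_{(j)}$ and $N_x-j=\lfloor(1-\alpha)N_x\rfloor$.

**Proposition 2.1.** *Let $N_x\ge1$, $\alpha\in\,]0,1]$ and $0\le k\le N_x-j$. Every $k$-contaminated sample satisfies*

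$$Y^x_{(j-k)}\le\hat q^*_{\alpha,n}(x)\le Y^x_{(j+k)},$$

*and both bounds are attained. If the contamination keeps the inputs and only raises outputs, then also $\hat q^*_{\alpha,n}(x)\ge\hat q_{\alpha,n}(x)$.*

Taking $k=N_x-j$ and raising outputs only, we recover Proposition 2.1 of Daouia and Gijbels (2011): the bias lies between $0$ and $\hat\varphi_n(x)-\hat q_{\alpha,n}(x)$. The general statement shows that corrupting the inputs does not widen the bounds known for an ordinary sample quantile.

The same authors link the two families through the order $\alpha(m)=(1/2)^{1/m}$ (their Proposition 2.2). If $G$ is a distribution function on $\mathbb R_+$, the maximum of $m$ independent draws from $G$ has distribution function $G^m$. Its mean is $\int_0^\infty(1-G^m)$. Its median is the $\alpha(m)$th quantile of $G$, because $G^m\ge1/2$ is equivalent to $G\ge\alpha(m)$. They also remark that the quantile estimator becomes the less resistant of the two once it has broken down. The following result quantifies that remark.

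**Proposition 2.2.** *Let $m\ge1$, $1\le k<N_x$, $t>\hat\varphi_n(x)$ and $w=1-(1-k/N_x)^m$. Take suprema over the $k$-contaminated samples whose replacement outputs are at most $t$. Then*

$$wt\ \le\ \sup\hat\xi^*_{m,n}(x)\ \le\ wt+(1-w)\hat\varphi_n(x).$$

*Moreover, $\sup\hat q^*_{\alpha(m),n}(x)$ is at most $\hat\varphi_n(x)$ if $w\le1/2$, and equals $t$ if $w>1/2$.*

**Remark 2.2.** The number $w$ is the probability that $m$ draws with replacement from $N_x$ units include one of $k$ given outliers. In the worst case, the order-$m$ frontier grows with the size of the outliers at rate $w$. The order-$\alpha(m)$ frontier stays bounded while $w\le1/2$, and grows at rate one when $w>1/2$.

## 3 Asymptotic properties

Suppose now that the $(X_i,Y_i)$ are independent copies of $(X,Y)$ and that $F_X(x)=\mathbb P(X\le x)>0$. Write $F(y|x)=\mathbb P(Y\le y\mid X\le x)$ and $q_\alpha(x)=\inf\{y\ge0\mid F(y|x)\ge\alpha\}$. Since $N_x/n\to F_X(x)$ almost surely, the breakdown values of Theorem 2.1 tend to $0$ and $(1-\alpha)F_X(x)$.

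For $\alpha\in\,]0,1[$ and $z>0$, Daouia and Gijbels (2011) proposed the interval

$$C_n=\ ]\hat q_{\alpha_{n1},n}(x),\ \hat q_{\alpha_{n2},n}(x)[\,,\qquad \alpha_{n1},\ \alpha_{n2}=\alpha\mp z\sqrt{\alpha(1-\alpha)/N_x}.$$

It is well defined when $0<\alpha_{n1}$ and $\alpha_{n2}\le1$, hence for all large $N_x$. Otherwise it may be chosen arbitrarily. When $F(\cdot|x)$ has a derivative $f(q_\alpha(x)|x)>0$ at $q_\alpha(x)$, it can be compared with the normal approximation interval

$$I_n=\big[\hat q_{\alpha,n}(x)\pm z\sigma(\alpha,x)/\sqrt n\big],\qquad \sigma^2(\alpha,x)=\frac{\alpha(1-\alpha)}{f^2(q_\alpha(x)|x)\,F_X(x)}.$$

Let $\Phi$ denote the standard normal distribution function.

**Theorem 3.1.** *Let $F_X(x)>0$, $\alpha\in\,]0,1[$ and $z>0$.*

*(i) If $F(\cdot|x)$ is continuous at $q_\alpha(x)$, then $\mathbb P[q_\alpha(x)\in C_n]\to2\Phi(z)-1$ as $n\to\infty$.*

*(ii) If $F(\cdot|x)$ has a strictly positive derivative at $q_\alpha(x)$, then also*

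$$\sqrt n\,\big|\mathrm{length}(C_n)-\mathrm{length}(I_n)\big|\xrightarrow{p}0\quad\text{as } n\to\infty.$$

This contains Theorem 4.2 of Daouia and Gijbels (2011), which assumes a continuous and positive derivative on an interval around $q_\alpha(x)$. Their proof goes through weak convergence of the conditional quantile process, Hadamard differentiability and the functional delta method.

We condition on $N_x$ instead. Then $C_n$ is the classical distribution-free interval of Thompson (1936), whose coverage is a binomial probability. Its length is a spacing of the kind used by Siddiqui (1960) and Bloch and Gastwirth (1968) to estimate the reciprocal of a density; see also Serfling (1980, Section 2.6). The simplification lies in this reduction. The one-sample arguments are classical, and we write them out for completeness.

## 4 Numerical illustration

Let $N_x=20$, with outputs $1,2,\dots,20$, and let $m=5$. Then $\alpha(5)\approx0.871$ and $\hat q_{\alpha(5),n}(x)=18$. By Theorem 2.1, the quantile estimator withstands two replacements but not three. Table 1 gives the worst cases provided by Propositions 2.1 and 2.2 when the replacement outputs are capped at $t=1000$.

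Table 1: *Largest values of the two estimators after $k$ replacements.*

| $k$ | $w$ | $\sup\hat\xi^*_{5,n}(x)$ lies in | $\sup\hat q^*_{\alpha(5),n}(x)$ |
|---|---|---|---|
| 1 | 0.226 | $[226,\ 242]$ | 19 |
| 2 | 0.410 | $[409,\ 422]$ | 20 |
| 3 | 0.556 | $[556,\ 566]$ | 1000 |
| 4 | 0.672 | $[672,\ 679]$ | 1000 |

The ranking of the two estimators reverses when $w$ crosses $1/2$.

## 5 Conclusions

The breakdown values of both partial frontiers follow from one fact: $k<N_x$ replacements can place at most a fraction $k/N_x$ of the conditional mass above the original maximum, and this fraction is attained. Repeating the count at other levels gives the exact range of the quantile frontier before breakdown. Conditioning on $N_x$ reduces the confidence interval theorem to a binomial probability and a beta spacing. We have not revisited the other limit theorems of Daouia and Gijbels (2011), nor their procedure for detecting outliers.

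## Appendix: proofs

### A Robustness

We write $N=N_x$, $M=\hat\varphi_n(x)$, $\hat F=\hat F_n(\cdot|x)$ and $F^*=\hat F^*_n(\cdot|x)$.

**Proof of Theorem 2.1** Take any $k$-contaminated sample with $k<N$. Among its points with input at most $x$, let $a$ have output at most $M$ and let $b$ have output above $M$. The untouched points contribute at least $N-k$ to $a$ and nothing to $b$, so $a\ge N-k$ and $b\le k$. Hence

$$F^*(M)=\frac a{a+b}\ \ge\ \frac{a}{a+k}\ \ge\ 1-\frac kN. \tag{A.1}$$

In the other direction, for $1\le k\le N$, keep all the inputs and raise $k$ of the $N$ outputs to a value $t>M$. This sample satisfies

$$F^*(y)\le1-\frac kN\quad\text{for all } y<t. \tag{A.2}$$

If $1-k/N\ge\alpha$, then $k<N$, and (A.1) keeps $\hat q^*_{\alpha,n}(x)$ in $[0,M]$ for every contamination. If $1-k/N<\alpha$, then (A.2) gives $\hat q^*_{\alpha,n}(x)\ge t$, with $t$ arbitrarily large. So breakdown first occurs at the least integer $k>(1-\alpha)N$, which is at most $N$ because $\alpha>0$.

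Finally, (A.2) with $k=1$ gives $\hat\xi^*_{m,n}(x)\ge t\{1-(1-1/N)^m\}\to\infty$ as $t\to\infty$. $\square$

**Proof of Proposition 2.1** Note that $k<N$, since $j\ge1$. Fix $y$, and let $a=N\hat F(y)$ and $b=N-a$ count the original outputs of the subsample that are at most $y$ and above $y$. Their contaminated versions satisfy $a^*\ge a-k$ and $b^*\le b+k$. As in (A.1),

$$F^*(y)=\frac{a^*}{a^*+b^*}\ge\frac{a-k}{(a-k)+(b+k)}=\hat F(y)-\frac kN,$$

the inequality being trivial when $a\le k$. Exchanging the roles of $a$ and $b$ gives $F^*(y)\le\hat F(y)+k/N$.

It follows that $F^*(Y^x_{(j+k)})\ge j/N\ge\alpha$, which is the upper bound. If $j>k$ and $y<Y^x_{(j-k)}$, then $F^*(y)\le(j-1)/N<\alpha$, which is the lower bound. If $j\le k$, the lower bound is $0$ and holds trivially.

With the inputs unchanged, the upper bound is attained by replacing the $k$ smallest outputs of the subsample with $M$. The lower bound is attained by replacing the $k$ largest with $0$. Lastly, keeping the inputs and raising outputs gives $F^*\le\hat F$, whence $\hat q^*_{\alpha,n}(x)\ge\hat q_{\alpha,n}(x)$. $\square$

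**Proof of Proposition 2.2** Every sample under consideration has $F^*(t)=1$ and, by (A.1), $1-[F^*(y)]^m\le w$ for $y\ge M$. Thus $\hat\xi^*_{m,n}(x)\le M+w(t-M)$. The sample in (A.2) has $\hat\xi^*_{m,n}(x)\ge wt$.

Next, $w\le1/2$ is equivalent to $1-k/N\ge\alpha(m)$. In that case (A.1) gives $\hat q^*_{\alpha(m),n}(x)\le M$. Otherwise the sample in (A.2) reaches $t$, and no sample exceeds $t$ because $F^*(t)=1$. $\square$

### B Asymptotics

We use the de Moivre–Laplace theorem and the following standard facts (David and Nagaraja 2003, Chapter 2). Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $]0,1[$. Then $U_{(i)}$ has the $\mathrm{Beta}(i,N+1-i)$ law, so that

$$\mathbb E\,U_{(i)}=\frac i{N+1},\qquad \mathrm{Var}\,U_{(i)}\le\frac i{(N+1)^2}. \tag{B.1}$$

Also, for $r<s$, the spacing $U_{(s)}-U_{(r)}$ has the law of $U_{(s-r)}$.

**Proof of Theorem 3.1** Put $G=F(\cdot|x)$, $Q(u)=q_u(x)$, $q=Q(\alpha)$ and $c=z\sqrt{\alpha(1-\alpha)}$. Given $N_x=N$, the outputs of the units with $X_i\le x$ are $N$ independent draws from $G$. For $N$ large, the conditional law of $C_n$ therefore depends on $N$ only. Since $N_x\to\infty$ almost surely, bounded convergence allows us to compute limits of probabilities by conditioning on $N_x=N$ and letting $N\to\infty$.

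(i) Continuity gives $G(q)=\alpha$, and almost surely no output equals $q$. The number $B$ of outputs below $q$ is thus binomial with parameters $N$ and $\alpha$. By the definition of the empirical quantiles, $q\in C_n$ if and only if $N\alpha_{n1}\le B<N\alpha_{n2}$, that is,

$$-z\le\frac{B-N\alpha}{\sqrt{N\alpha(1-\alpha)}}<z.$$

The probability of this event tends to $2\Phi(z)-1$.

(ii) Let $f=G'(q)>0$. For any $\varepsilon>0$, as $h\to0$,

$$G(q+h/f\pm\varepsilon|h|)=\alpha+h\pm\varepsilon f|h|+o(|h|).$$

For small $h\neq0$, these two values lie strictly on opposite sides of $\alpha+h$, so $|Q(\alpha+h)-q-h/f|\le\varepsilon|h|$. Therefore

$$Q(\alpha+h)=q+h/f+o(|h|). \tag{B.2}$$

Representing the outputs as $Q(U_1),\dots,Q(U_N)$, with independent uniform $U_i$, we have

$$\mathrm{length}(C_n)=Q(U_{(s)})-Q(U_{(r)}),\qquad r=\lceil N\alpha-c\sqrt N\rceil,\quad s=\lceil N\alpha+c\sqrt N\rceil.$$

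By (B.1) and Chebyshev's inequality, $U_{(r)}-\alpha$ and $U_{(s)}-\alpha$ are $O_p(N^{-1/2})$. Since $s-r=2c\sqrt N+O(1)$, (B.1) also shows that $\sqrt N(U_{(s)}-U_{(r)})$ has mean tending to $2c$ and variance at most $(s-r)/N\to0$. Hence, by (B.2),

$$\sqrt N\,\mathrm{length}(C_n)=\frac{\sqrt N\,(U_{(s)}-U_{(r)})}{f}+o_p(1)\xrightarrow{p}\frac{2c}f.$$

Removing the conditioning and using $N_x/n\to F_X(x)$, we obtain

$$\sqrt n\,\mathrm{length}(C_n)\xrightarrow{p}\frac{2c}{f\sqrt{F_X(x)}}=2z\sigma(\alpha,x)=\sqrt n\,\mathrm{length}(I_n).\qquad\square$$
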